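# Ruling Out the Alternatives: How Much Data Does It Take to Leave No Less Discriminatory Algorithm?

Claude

*Autonomous unpublished manuscript*

## Abstract

A firm that deploys a classifier may later be confronted with a *less discriminatory alternative*: a classifier that is at least as accurate and has significantly lower disparity. Laufer, Raghavan and Barocas observed that post-deployment data can reveal alternatives that the firm had no way to recognize, and they left this tension unresolved. We settle the statistical question behind it. How many samples does a firm need to find an $\varepsilon$-optimal classifier whose disparity cannot be lowered by more than $\alpha$, at no cost in population accuracy, by any member of a benchmark class of VC dimension $d$?

For groups of constant mass, the answer is $\Theta(d/(\varepsilon^2\alpha^2))$ if the deployed classifier must ignore group membership. It is $\tilde\Theta(d/(\varepsilon^2\alpha^{3/2})+1/\alpha^2)$ otherwise. Our algorithms build on the disqualification framework of Rothblum and Yona. The faster one obtains a square-root translation between accuracy and fairness for the 0/1 loss, with no margin or realizability assumption.

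## 1 Introduction

Under disparate impact doctrine, a business justification for a disparity can be rebutted by exhibiting a less discriminatory alternative (LDA). Since many models often perform about equally well, firms are increasingly urged to search for such alternatives before deployment [BKK+24]. Laufer, Raghavan and Barocas [LRB25] define an LDA as a model that is projected to have at least the accuracy of the deployed model and a significantly lower selection rate disparity.

They also identify a difficulty. The firm sees only pre-deployment data, whereas a plaintiff can use later data to separate models that looked identical to the firm. Admitting that data is the best way to improve future decisions, but, as they ask in their Section 2.2:

> "Would the use of post-deployment data lead the firm to be held liable for consequences they could not have reasonably foreseen?"

They leave this unresolved. We study its statistical core. Suppose the plaintiff knows the population exactly and may propose any classifier in a class $\mathcal H$. Can the firm use a finite sample to deploy an accurate classifier that leaves the plaintiff nothing to propose, and how large must that sample be?

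A simple example shows that the obvious procedure fails. Suppose the firm deploys the least disparate model among those with empirical error within $\varepsilon$ of the best. Let $h_0$ be the most accurate model, with disparity $1$. Let $h_1$ and $h_2$ both have excess error exactly $\varepsilon$, with disparities $1/2$ and $0$. If their empirical errors fluctuate independently, then with constant probability $h_1$ falls inside the tolerance and $h_2$ falls outside. The firm deploys $h_1$, and $h_2$ is an LDA. More data does not help, because a tolerance only moves the boundary at which near-ties matter.

**From a tolerance to an exchange rate.** Rothblum and Yona [RY21] disqualify a classifier whenever an alternative improves fairness by more than it costs in accuracy. The two are compared at a specified exchange rate, and fairness is measured in the direction of the incumbent's violation. They introduce the rate to express a value judgment. We use it for a statistical purpose. If a classifier survives at rate $\lambda$, then every significantly fairer alternative is less accurate *by a margin*, and that margin absorbs sampling error. Accuracy forces $\lambda=O(\varepsilon)$, so the margin is of order $\varepsilon\alpha$. This suggests a sample size of $d/(\varepsilon\alpha)^2$.

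**Beyond uniform convergence.** For the squared loss, [RY21] bound the possible gain in fairness over the Bayes predictor by the square root of the excess loss. They also show that no such translation exists for the 0/1 loss. We show that it reappears if the learner may adjust the exchange rate slightly, and may consult group membership where two classifiers disagree. This lowers the sample complexity polynomially.

### 1.1 Related work

**Searching for and testing alternatives.** Auerbach et al. [ALOT24] test whether a given algorithm can be improved in both fairness and accuracy. Hays et al. [HLBR26] give a stopping rule certifying that further retraining is unlikely to help much. We instead construct a classifier against which the entire class contains no LDA.

**Existing generalization guarantees.** Guarantees for fairness-constrained learning [ABD+18], and for minimizing disparity over near-optimal models [CRC21], allow slack of order $\sqrt{d/n}$ in both criteria. As the example shows, an LDA can lie within that slack. Súkeník and Lampert [SL22] show that an empirically Pareto-optimal model can be much worse in one objective than every truly Pareto-optimal model. The closest positive result is the generalization of approximate disqualification in [RY21], whose reasoning our group-blind upper bound follows. To our knowledge, the matching lower bound and the faster optimal rate for group-aware classifiers are new.

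### 1.2 Our contributions

We call an $\varepsilon$-optimal classifier with no LDA *defensible*.

1. **The optimal rate for group-blind classifiers.** Finding a defensible classifier takes $\Theta(d/(\varepsilon^2\alpha^2))$ samples. The lower bound covers randomized classifiers outside $\mathcal H$.

2. **A faster group-aware algorithm.** For every class and distribution, $\tilde O(d/(\varepsilon^2\alpha^{3/2})+1/\alpha^2)$ samples suffice. The algorithm makes $O(\alpha^{-1/2})$ calls to weighted empirical risk minimization (ERM) over $\mathcal H$.

3. **A matching lower bound.** No learner improves this rate by more than a logarithmic factor.

With $\varepsilon=\alpha$, the best guarantee from $n$ samples is therefore $(d/n)^{1/4}$ for blind classifiers and, up to logarithms, $(d/n)^{2/7}$ for aware ones. Both are slower than the rate $(d/n)^{1/2}$ at which all errors and disparities can be estimated.

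**Organization.** Section 2 defines defensibility. Sections 3 and 4 treat group-blind and group-aware classifiers, and Section 5 discusses implications and limitations. The appendices contain all proofs.

## 2 Defensibility

**Setup.** Examples $(x,g,y)$ are drawn i.i.d. from an unknown distribution $P$, with group $g\in\{S,T\}$ and label $y\in\{0,1\}$. Both group masses $\mu_S,\mu_T$ are at least $\eta$. A classifier $h(x,g)\in[0,1]$ gives the probability of selection, and it is *blind* if it ignores $g$. Its error and directed disparity are

$$\mathrm{err}(h)=\mathbb E\,|h(x,g)-y|,\qquad U(h)=\mathbb E[h\mid g=T]-\mathbb E[h\mid g=S].$$

Both are affine in $h$. The benchmark $\mathcal H$ is a class of blind binary classifiers of VC dimension at most $d$, subject to the usual measurability conditions. We write $\Delta(\mathcal H)$ for its mixtures. The learner always sees $g$ during training.

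**Definition 1 (Defensibility).** A classifier $h'$ is an *$\alpha$-LDA* to $h$ if
$$\mathrm{err}(h')\le \mathrm{err}(h)\quad\text{and}\quad |U(h')|<|U(h)|-\alpha.$$
A classifier $h$ is *$(\varepsilon,\alpha)$-defensible* if $\mathrm{err}(h)\le\inf_{\mathcal H}\mathrm{err}+\varepsilon$ and $\mathcal H$ contains no $\alpha$-LDA to $h$.

Here $\varepsilon,\alpha\in(0,1]$. The accuracy requirement is essential, since a constant classifier has no disparity. The comparison of $\mathrm{err}(h')$ with $\mathrm{err}(h)$ allows no slack.

**Certifying defensibility via disqualification.** Our algorithms establish the following property, a version of non-disqualification in [RY21] with a linear scaling function.

**Definition 2 (Security).** A classifier $h$ is *$\alpha$-secure at rate* $\lambda\ne0$ if for every $h'\in\mathcal H$,
$$\mathrm{err}(h)+\lambda U(h)\le \mathrm{err}(h')+\lambda U(h')+|\lambda|\alpha .$$

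As in [RY21], direction matters: a positive rate is useful only if $h$ favors $T$. We therefore learn one classifier for each direction.

**Lemma 1.** *Let $h_+$ and $h_-$ be $\alpha$-secure at rates in $(0,\varepsilon/3]$ and $[-\varepsilon/3,0)$, respectively. Let $\hat U_\pm$ be estimates with $|\hat U_\pm-U(h_\pm)|\le\alpha$. Output $h_+$ if $\hat U_+\ge0$. Otherwise output $h_-$ if $\hat U_-\le0$. Otherwise output the mixture of the two whose estimated disparity is zero. The output is $(\varepsilon,\alpha)$-defensible, and has no $\alpha$-LDA even in $\Delta(\mathcal H)$.*

The proof is in Appendix A. By the Chernoff and Hoeffding bounds, $O(\log(1/\beta)/(\eta\alpha^2))$ fresh examples provide the two estimates with probability $1-\beta$. Throughout, $\beta\le1/3$ and $C$ denotes a sufficiently large absolute constant.

## 3 Group-blind classifiers

Minimizing the empirical value of $\mathrm{err}\pm(\varepsilon/3)U$ over $\mathcal H$ provides the two classifiers that Lemma 1 requires. For blind classifiers, this simple method is optimal.

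**Theorem 1.**

*(i) For every $\mathcal H$, some learner outputs an $(\varepsilon,\alpha)$-defensible classifier in $\Delta(\mathcal H)$ with probability $1-\beta$, provided that*
$$n\ge C\,\frac{d+\log(1/\beta)}{\alpha^2}\Big(\frac1{\varepsilon^2}+\frac1\eta\Big).$$

*(ii) Let $\varepsilon,\alpha\le2^{-10}$ and $d\ge16$. There is a class of VC dimension $d$ for which every learner with blind outputs needs $\Omega(d/(\varepsilon^2\alpha^2))$ samples to succeed with probability $2/3$. This holds even if the groups have equal mass and the law of $(x,g)$ is known.*

The proof is in Appendix C. The lower bound combines two parts of the feature space. One offers fairness at a known price of order $\varepsilon$. The other is an ordinary learning problem with no effect on disparity. If the firm loses more than a constant times $\varepsilon\alpha$ on the second part, the plaintiff recovers that accuracy and spends it on the first.

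## 4 Group-aware classifiers

In that construction, many nearly optimal classifiers disagree on many individuals. A group-aware learner can turn such disagreement into a gain in fairness. Our main result shows that this works for every class and distribution.

**Theorem 2.** *For every $\mathcal H$, some learner outputs an $(\varepsilon,\alpha)$-defensible classifier with probability $1-\beta$, provided that*
$$n\ge C\left[\frac{d\log n+\log(1/\beta)}{\alpha^{3/2}}\Big(\frac1{\varepsilon^2}+\frac1\eta\Big)+\frac{\log(1/\beta)}{\eta\alpha^2}\right].$$
*It makes $O(\alpha^{-1/2})$ calls to weighted ERM over $\mathcal H$.*

### 4.1 The algorithm

We construct $h_+$. Exchanging the groups gives $h_-$. Encode a binary classifier by the set of its decisions that lower $U$:
$$F_h=\{(x,S):h(x,S)=1\}\cup\{(x,T):h(x,T)=0\}.$$
The class $\mathcal F=\{F_h:h\in\mathcal H\}$ has VC dimension at most $d$.

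Let $c=1-2y$ on $S$ and $c=2y-1$ on $T$. Let $w=1/\hat\mu_g$, where hats denote empirical quantities. Define
$$\hat J_\lambda(F)=\hat{\mathbb E}[(c-\lambda w)\mathbf 1_F],\qquad \hat M(F)=\hat{\mathbb E}[w\mathbf 1_F]\in[0,2],\qquad \rho(F,F')=\hat M(F\triangle F').$$
Up to a term independent of $h$, the quantity $\hat J_\lambda(F_h)$ is the empirical value of $\mathrm{err}(h)+\lambda U(h)$.

Set $m=\lceil2/\sqrt\alpha\rceil$ and $t=\varepsilon/(96m)$.

1. **Find a stable rate.** For $j=0,\dots,2m$, let $\kappa_j=\varepsilon/6+8tj$, and let $A_j$ minimize $\hat J_{\kappa_j}$ over $\mathcal F$. Choose the odd $j$ that minimizes $\hat M(A_{j+1})-\hat M(A_{j-1})$. Put $\kappa=\kappa_j$ and $A=A_j$, and write
$$R_\lambda(F)=\hat J_\lambda(F)-\hat J_\lambda(A).$$
2. **Find a distant rival.** Let $B$ maximize $2t\rho(A,F)-R_\kappa(F)$ over $F\in\mathcal F$.
3. **Resolve their disagreements.** Of the pairs $(A\cup B,\ \kappa+4t)$ and $(A\cap B,\ \kappa-4t)$, let $(D,\lambda)$ be one that minimizes $R_\lambda(D)$. Return the classifier $h_+$ encoded by $D$.

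Step 2 is a weighted ERM call, because $\rho(A,F)$ is affine in $\mathbf 1_F$. The chosen rate lies in $[\varepsilon/6,\varepsilon/3]$. The output consults group membership only where the classifiers encoded by $A$ and $B$ disagree.

**Lemma 2.** *On every sample that contains both groups, and for every $F\in\mathcal F$,*
$$\hat J_\lambda(F)-\hat J_\lambda(D)\ \ge\ t\,\rho(D,F)-\frac{8t}{m}.$$

Appendix D proves Lemma 2 and Theorem 2. The lemma is our square-root translation. An alternative whose objective is within $O(\varepsilon\alpha)$ of that of $D$ must lie within distance $O(\sqrt\alpha)$ of $D$. Comparisons between such nearby classifiers have variance $O(\sqrt\alpha)$ rather than $O(1)$, which accounts for the saving over Theorem 1.

### 4.2 A matching lower bound

**Theorem 3.** *Let $\varepsilon,\alpha\le2^{-10}$ and $d\ge34\ln(1/\alpha)$. There is a class of VC dimension at most $d$ for which every learner needs*
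$$\Omega\Big(\frac{d}{\varepsilon^2\alpha^{3/2}}+\frac1{\alpha^2}\Big)$$
*samples to output an $(\varepsilon,\alpha)$-defensible classifier with probability $2/3$. The groups have equal mass, and the output may be any randomized, group-aware classifier.*

The proof is in Appendix E. Since the learner chooses its own exchange rate, we place a hard learning problem at each of $\Theta(\alpha^{-1/2})$ rates. Whichever operating point the learner picks, it must solve one of them.

## 5 Discussion

**Applications.** When the benchmark class and population are fixed, a firm with enough data has nothing to fear from post-deployment evidence. Our algorithms even leave a margin. By Definition 2, any alternative that lowers absolute disparity by $G>\alpha$ has error higher by at least $\varepsilon(G-\alpha)/6$.

Below our thresholds, the concern of [LRB25] is unavoidable. For every procedure there is a population on which, with constant probability, it either misses the accuracy target or leaves an LDA.

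**Limitations.** We address the statistical question, and not which evidence courts should admit or when group membership may lawfully be used. We assume two groups, selection rate disparity and no distribution shift. Theorems 2 and 3 differ by a logarithmic factor, and we do not claim optimal dependence on $\eta$ for very small groups.

**Additional related work.** Lipton et al. [LMC18] study the accuracy cost of blindness, and Hou and Zhang [HZ24] study its cost in excess risk under a fairness constraint. Our separation concerns the data needed to exclude alternatives. The use of small exchange rates to stabilize optimal solutions goes back to proper efficiency [Geo68] and Ekeland's principle [Eke74].

Lemma 2 plays the role that a margin *assumption* plays in classical fast rates [Tsy04]. Combining an empirical minimizer with one rival is inspired by the star algorithm [Aud07, LRS15]. It is especially close to Bousquet and Zhivotovskiy [BZ21], who obtain fast rates by abstaining at a discount where two classifiers disagree. We have no abstention option, and our gain comes from moving the exchange rate. The union–intersection identity is standard in lattice optimization [Top78].

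## References

- [ABD+18] A. Agarwal, A. Beygelzimer, M. Dudík, J. Langford, H. Wallach. A reductions approach to fair classification. ICML 2018.
- [ALOT24] E. Auerbach, A. Liang, K. Okumura, M. Tabord-Meehan. Testing the fairness-accuracy improvability of algorithms. 2024.
- [Aud07] J.-Y. Audibert. Progressive mixture rules are deviation suboptimal. NeurIPS 2007.
- [BBL05] S. Boucheron, O. Bousquet, G. Lugosi. Theory of classification: a survey of some recent advances. ESAIM: Probability and Statistics, 2005.
- [BKK+24] E. Black, J. L. Koepke, P. Kim, S. Barocas, M. Hsu. Less discriminatory algorithms. Georgetown Law Journal, 2024.
- [BZ21] O. Bousquet, N. Zhivotovskiy. Fast classification rates without standard margin assumptions. Information and Inference, 2021.
- [CRC21] A. Coston, A. Rambachan, A. Chouldechova. Characterizing fairness over the set of good models under selective labels. ICML 2021.
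- [Eke74] I. Ekeland. On the variational principle. J. Math. Anal. Appl., 1974.
- [Geo68] A. Geoffrion. Proper efficiency and the theory of vector maximization. J. Math. Anal. Appl., 1968.
- [HLBR26] C. Hays, B. Laufer, S. Barocas, M. Raghavan. Statistical guarantees in the search for less discriminatory algorithms. arXiv:2512.23943.
- [HZ24] X. Hou, L. Zhang. Finite-sample and distribution-free fair classification: optimal trade-off between excess risk and fairness, and the cost of group-blindness. 2024.
- [LMC18] Z. Lipton, J. McAuley, A. Chouldechova. Does mitigating ML's impact disparity require treatment disparity? NeurIPS 2018.
- [LRB25] B. Laufer, M. Raghavan, S. Barocas. What constitutes a less discriminatory algorithm? arXiv:2412.18138.
- [LRS15] T. Liang, A. Rakhlin, K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. COLT 2015.
- [RY21] G. N. Rothblum, G. Yona. Consider the alternatives: navigating fairness-accuracy tradeoffs via disqualification. arXiv:2110.00813.
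- [SL22] P. Súkeník, C. H. Lampert. Generalization in multi-objective machine learning. arXiv:2208.13499.
- [Top78] D. Topkis. Minimizing a submodular function on a lattice. Operations Research, 1978.
- [Tsy04] A. Tsybakov. Optimal aggregation of classifiers in statistical learning. Annals of Statistics, 2004.

## A Proof of Lemma 1

Since $U\in[-1,1]$, security gives, for every $h'\in\mathcal H$,
$$\mathrm{err}(h_\pm)\le\mathrm{err}(h')+(\varepsilon/3)(2+\alpha)\le \mathrm{err}(h')+\varepsilon.$$
Any mixture of $h_+$ and $h_-$ satisfies the same bound.

A classifier with $|U|\le\alpha$ has no $\alpha$-LDA. This covers the case in which the mixture is returned.

Suppose $h_+$ is returned and $|U(h_+)|>\alpha$. Since $\hat U_+\ge0$, we have $U(h_+)>0$. By linearity, Definition 2 extends to all $h'\in\Delta(\mathcal H)$. If $\mathrm{err}(h')\le\mathrm{err}(h_+)$, it gives
$$|U(h_+)|-|U(h')|\le U(h_+)-U(h')\le\alpha.$$
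The case of $h_-$ is symmetric. ∎

## B A guessing lemma

**Lemma 3.** *Let $P_0$ be a distribution with $q$ disjoint cells of feature values, of total mass $\pi$, on which $\Pr[y=1\mid x,g]=p_0\in[1/4,3/4]$. For $0<s\le1/2$ and $\theta\in\{\pm1\}^q$, let $P_\theta$ replace this probability by $p_0-s\theta_i/2$ on cell $i$. Draw $\theta$ uniformly, and then draw $n$ examples from $P_\theta$. If $n\pi s^2\le q/24$, then any estimator of $\theta$ makes at most $q/4$ mistakes with probability at most $e^{-q/32}$.*

*Proof.* Let $Q$ be the joint law of $\theta$, the sample and the estimator's coins. Let $Q_0$ be the same law with the sample drawn from $P_0$. Let $E$ be the event of at most $q/4$ mistakes.

Under $Q_0$ the estimate is independent of $\theta$, so Hoeffding's inequality gives $Q_0(E)\le e^{-q/8}$. Also,
$$\mathbb E_{Q_0}\Big[\Big(\frac{dQ}{dQ_0}\Big)^2\Big]=\Big(1+\frac{\pi s^2}{4p_0(1-p_0)}\Big)^n\le e^{4n\pi s^2/3}\le e^{q/18}.$$
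By Cauchy–Schwarz, $Q(E)\le e^{q/36-q/16}\le e^{-q/32}$. ∎

We say that a classifier *guesses* $\theta_i=-1$ if it selects more than half of the mass of cell $i$, and $\theta_i=+1$ otherwise. If the guess is wrong, the average of $|h-\mathbf 1[\theta_i=-1]|$ on that cell is at least $1/2$.

## C Proof of Theorem 1

**(i)** Apply the VC uniform convergence bound (see [BBL05]) to the whole sample and within each group, and use a Chernoff bound for the group sizes. With probability $1-\beta$, all errors and disparities in $\mathcal H$ are estimated to within
$$\delta_1=O\Big(\sqrt{\tfrac{d+\log(1/\beta)}{n}}\Big)\quad\text{and}\quad \delta_2=O\Big(\sqrt{\tfrac{d+\log(1/\beta)}{\eta n}}\Big),$$
respectively. The empirical minimizers of $\mathrm{err}\pm(\varepsilon/3)U$ are then $(6\delta_1/\varepsilon+2\delta_2)$-secure at rates $\pm\varepsilon/3$. For the stated $n$, this quantity is at most $\alpha$, and Lemma 1 applies.

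**(ii)** Let $q=d-1$ and $s=256\varepsilon\alpha$. The features consist of $q$ single-point cells, a further point $a$, and an interval $I$. The groups have equal mass.

- In both groups, with probability $1/2$, $x$ is a uniformly random cell $i$, and $\Pr[y=1\mid x,g]=(1-s\theta_i)/2$.
- Otherwise, in $T$, we have $x=a$ and $y=1$.
- Otherwise, in $S$, $x$ is uniform on $I$, and $\Pr[y=1\mid x,g]=1/2-8\varepsilon$.

Members of $\mathcal H$ label the cells arbitrarily, select $a$, and select an initial segment of $I$. This class has VC dimension $d$ and contains the Bayes classifier.

For a blind classifier $h$, let $u=1-h(a)$ and let $z$ be its average on $I$. Let $e\ge0$ be the contribution of the cells to its excess error. Since $h$ is blind, the cells contribute nothing to its disparity. Hence
$$\mathrm{err}(h)-\min_{\mathcal H}\mathrm{err}=e+\frac u4+4\varepsilon z,\qquad U(h)=\frac{1-u-z}{2}.$$

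Suppose $h$ is defensible. Then $u\le4\varepsilon$ and $z\le1/4$. Let $h'\in\mathcal H$ be optimal on the cells and select a fraction $z+u+4\alpha\le1$ of $I$. Then $0\le U(h')=U(h)-2\alpha$, and
$$\mathrm{err}(h)-\mathrm{err}(h')=e+\Big(\frac14-4\varepsilon\Big)u-16\varepsilon\alpha\ \ge\ e-16\varepsilon\alpha.$$
Since $h'$ is not an $\alpha$-LDA, we must have $e<16\varepsilon\alpha=s/16$.

Each wrong guess contributes at least $s/(4q)$ to $e$, so $h$ makes at most $q/4$ wrong guesses. Apply Lemma 3 with $\pi=1/2$. If $n\le q/(12s^2)$, the success probability averaged over $\theta$ is at most $e^{-q/32}<2/3$. Thus $n=\Omega(d/(\varepsilon\alpha)^2)$ is necessary. ∎

## D Proof of Theorem 2

### D.1 Proof of Lemma 2

For each $F$, the function $\lambda\mapsto R_\lambda(F)$ is affine, with slope $\hat M(A)-\hat M(F)$. Moreover, $R_\kappa\ge0$ on $\mathcal F$.

**The rate is stable.** The $m$ differences compared in Step 1 sum to $\hat M(A_{2m})-\hat M(A_0)\le2$. The chosen $j$ therefore satisfies
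$$\hat M(A_{j+1})-\hat M(A_{j-1})\le 2/m.$$
For $F\in\mathcal F$, the optimality of $A_{j\pm1}$ and the inequalities $R_\kappa(A_{j\pm1})\ge0$ give
$$R_{\kappa+8t}(F)\ge R_{\kappa+8t}(A_{j+1})\ge-8t\,\big(\hat M(A_{j+1})-\hat M(A)\big),$$
$$R_{\kappa-8t}(F)\ge R_{\kappa-8t}(A_{j-1})\ge-8t\,\big(\hat M(A)-\hat M(A_{j-1})\big).$$
Taking $F=A$ shows that both differences in parentheses are nonnegative. Their sum is at most $2/m$, so $R_{\kappa\pm8t}(F)\ge-16t/m$.

The chosen rate $\lambda=\kappa\pm4t$ is the midpoint of $\kappa$ and $\kappa\pm8t$. Therefore
$$R_\lambda(F)\ge\tfrac12R_\kappa(F)-8t/m\qquad\text{for all }F\in\mathcal F.\tag{1}$$

**Every alternative pays for its distance from $A$.** Let $r=\rho(A,B)$, and let $v=2tr-R_\kappa(B)$ be the maximum in Step 2. Then $R_\kappa(F)\ge2t\rho(A,F)-v$ on $\mathcal F$. Substituting into (1),
$$R_\lambda(F)\ge t\rho(A,F)-v/2-8t/m.\tag{2}$$

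**The output gains from the disagreement.** We have $\mathbf 1_{A\cup B}+\mathbf 1_{A\cap B}=\mathbf 1_A+\mathbf 1_B$ and $\hat M(A\cup B)-\hat M(A\cap B)=r$. Thus
$$\hat J_{\kappa+4t}(A\cup B)+\hat J_{\kappa-4t}(A\cap B)=\hat J_\kappa(A)+\hat J_\kappa(B)-4tr.$$
Subtracting $\hat J_{\kappa+4t}(A)+\hat J_{\kappa-4t}(A)=2\hat J_\kappa(A)$ gives
$$R_{\kappa+4t}(A\cup B)+R_{\kappa-4t}(A\cap B)=R_\kappa(B)-4tr=-v-2tr.$$
Step 3 chooses the smaller of the two terms, so
$$R_\lambda(D)\le-v/2-tr.\tag{3}$$

Subtracting (3) from (2),
$$\hat J_\lambda(F)-\hat J_\lambda(D)\ge t\,\big(\rho(A,F)+r\big)-8t/m.$$
Finally, $D\triangle A\subseteq A\triangle B$, so $\rho(D,F)\le r+\rho(A,F)$. ∎

### D.2 From the sample to the population

We use the Vapnik–Chervonenkis relative deviation bounds [BBL05, Theorem 5.1]. For a class of events with growth function $\Pi$, put $\Gamma=4\ln(8\Pi(2n)/\beta)/n$. With probability $1-\beta$, every event $E$ in the class satisfies
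$$P(E)-\hat P(E)\le\sqrt{\Gamma P(E)}\quad\text{and}\quad\hat P(E)-P(E)\le\sqrt{\Gamma\hat P(E)}.$$
The first inequality implies $\sqrt{P(E)}\le\sqrt{\hat P(E)}+\sqrt\Gamma$. Consequently,
$$|P(E)-\hat P(E)|\le\sqrt{\Gamma\hat P(E)}+\Gamma.\tag{4}$$

Apply this to all events obtained by restricting $D'\setminus F$ or $F\setminus D'$ to one value of $(g,y)$, where $F\in\mathcal F$ and $D'$ is a union or intersection of two members of $\mathcal F$. Sauer's lemma gives $\Pi(2n)\le16(2n+1)^{3d}$, so
$$\Gamma=O\big((d\log n+\log(1/\beta))/n\big).$$

By a multiplicative Chernoff bound, with probability $1-\beta$ we also have
$$|\mu_g/\hat\mu_g-1|\le\alpha/8\qquad\text{for both groups}.\tag{5}$$
In particular, $1\le w\le W:=2/\eta$. We condition on (4) and (5).

Let $J_\lambda(F)=\mathbb E[(c-\lambda w)\mathbf 1_F]$, with the same empirical weights $w$. Fix $F\in\mathcal F$, and split $D\triangle F$ into eight events $E$ of the form above. On each, $w$ is a constant $w_E$, and $(c-\lambda w)(\mathbf 1_D-\mathbf 1_F)$ is a constant of magnitude at most $1+\lambda w_E$. Thus (4) applies even though $w$ and $\lambda$ depend on the sample.

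The contribution of $E$ to the sampling error is at most
$$\begin{aligned}(1+\lambda w_E)\Big(\sqrt{\Gamma\hat P(E)}+\Gamma\Big)&\le t\,w_E\hat P(E)+\frac{\Gamma(1+\lambda w_E)^2}{4t\,w_E}+\Gamma(1+\lambda w_E)\\&\le t\,w_E\hat P(E)+\frac{3\Gamma(1+\lambda^2W)}{2t}.\end{aligned}$$
The first step is the AM–GM inequality. The second uses $1\le w_E\le W$ and $t\le\lambda\le1$.

The terms $t\,w_E\hat P(E)$ sum to $t\rho(D,F)$, which Lemma 2 cancels. Therefore
$$J_\lambda(D)-J_\lambda(F)\le\frac{8t}{m}+\frac{12\,\Gamma(1+\lambda^2W)}{t}.\tag{6}$$

For any binary classifier $h$, up to a term independent of $h$,
$$\mathrm{err}(h)+\lambda U(h)=\mathbb E[c\mathbf 1_{F_h}]-\lambda\sum_gP(F_h\mid g).$$
Since $\mathbb E[w\mathbf 1_F]=\sum_g(\mu_g/\hat\mu_g)P(F\mid g)$, inequality (5) shows that the right side is within $\lambda\alpha/4$ of $J_\lambda(F_h)$.

Now divide (6) by $\lambda\in[\varepsilon/6,\varepsilon/3]$. It follows that $h_+$ is $\alpha'$-secure at rate $\lambda$, where
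$$\alpha'=\frac\alpha2+\frac1{2m^2}+O\Big(m\,\Gamma\Big(\frac1{\varepsilon^2}+\frac1\eta\Big)\Big).$$
The second term is at most $\alpha/8$. Since $m=O(\alpha^{-1/2})$, the stated sample size makes the third at most $\alpha/4$. Thus $\alpha'\le\alpha$.

To finish, construct $h_+$ and $h_-$ on half of the data, estimate their disparities on the other half, and apply Lemma 1. Halving $n$, and dividing $\beta$ by a constant for the union bound, affects only $C$. The number of ERM calls is $2(2m+2)$. ∎

## E Proof of Theorem 3

We prove the two terms separately. The theorem follows by taking the class that gives the larger bound.

### E.1 The term $d/(\varepsilon^2\alpha^{3/2})$

**Construction.** Let $q=\lfloor d/2\rfloor$. Let $m$ be the largest even integer not exceeding $1/(4\sqrt\alpha)$, so that $m\ge8$ and $m=\Theta(\alpha^{-1/2})$. Put $s=48\varepsilon/m$.

The groups have equal mass. Group $T$ consists of one feature value $a$, with $y=1$. In group $S$, the feature is uniform on $mq$ disjoint unit intervals, the cells $(b,i)$ for $0\le b<m$ and $1\le i\le q$. The cells with a common $b$ form *block* $b$. For independent uniform signs $\theta_{b,i}$, set
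$$\bar c(x):=1-2\Pr[y=1\mid x]=s\,(b+\theta_{b,i})\qquad\text{on cell }(b,i).$$

For each $i$ and each parity, concatenate the cells $(b,i)$ with $b$ of that parity, in increasing order of $b$. This gives $2q$ lines, and $\bar c$ is nondecreasing along each of them for every $\theta$. Members of $\mathcal H$ select $a$ and an initial segment of every line. The VC dimension is $2q\le d$.

For an arbitrary classifier $h$, write $u=1-h(a,T)$, $z=\mathbb E[h\mid S]$ and $K(h)=\mathbb E[\bar c\,h\mid S]$. Then
$$\mathrm{err}(h)=\text{const}+\tfrac12\big(u+K(h)\big),\qquad U(h)=1-u-z.$$

**An accurate classifier has room to become fairer.** Suppose $h$ is defensible. Comparing it with the member of $\mathcal H$ that selects only $a$ gives $u+K(h)\le2\varepsilon$.

The function $\bar c$ can be negative only on block $0$, which contributes at least $-s/m\ge-\varepsilon$ to $K(h)$. The blocks $b\ge m/2$ make up half of $S$, and on them $\bar c\ge sm/4=12\varepsilon$. Hence
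$$u+12\varepsilon\max\{z-\tfrac12,0\}\le3\varepsilon.$$
It follows that $u\le3\varepsilon$ and $z\le3/4$. In particular, $z':=z+u+2\alpha$ lies in $(0,7/8]$.

**The plaintiff's alternative.** Let $c^*$ be the smallest number with $\Pr[\bar c\le c^*\mid S]\ge z'$. Then $c^*=sb^*$ for an integer $b^*\ge-1$. Also $b^*\le m-1$, because $\Pr[\bar c\le s(m-1)\mid S]\ge1-1/m\ge z'$.

The lines are atomless and $\bar c$ is nondecreasing along them. So some $h'\in\mathcal H$ selects exactly a fraction $z'$ of $S$, including every point with $\bar c<c^*$ and no point with $\bar c>c^*$. It satisfies $0\le U(h')=U(h)-2\alpha$.

Pointwise on $S$, we have $(\bar c-c^*)(h-h')\ge0$. Writing $Z=\mathbb E\big[\,|\bar c-c^*|\,|h-h'|\ \big|\ S\big]$, we get
$$2\big(\mathrm{err}(h)-\mathrm{err}(h')\big)=u+Z-c^*(u+2\alpha)\ge Z-2\alpha c^*.$$
Since $h'$ is not an $\alpha$-LDA, we must have $Z<2\alpha c^*$. This forces $b^*\ge1$, so block $b^*$ exists. Moreover,
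$$Z<96\,\varepsilon\alpha\le\frac{6\varepsilon}{m^2}=\frac{s}{8m}.$$

On block $b^*$ we have $|\bar c-c^*|=s$, and $h'$ selects exactly the cells with $\theta_{b^*,i}=-1$. Each wrong guess of $h$ on this block contributes at least $s/(2mq)$ to $Z$. Thus a defensible classifier makes at most $q/4$ wrong guesses on some block.

**No block can be guessed.** Fix a block $b$ and condition on the signs in all other blocks. Lemma 3 applies with $\pi=1/(2m)$ and $p_0=(1-sb)/2\in[1/4,1/2]$. Suppose that
$$n\le\frac{qm}{12s^2}=\frac{qm^3}{12\cdot48^2\,\varepsilon^2}.$$
By a union bound over the blocks, the success probability averaged over $\theta$ is at most $me^{-q/32}$. Since $q\ge16\ln(1/\alpha)$, this is at most $1/4$. Therefore $n=\Omega(d/(\varepsilon^2\alpha^{3/2}))$ is necessary.

### E.2 The term $1/\alpha^2$

Again the groups have equal mass. In $S$, the feature is uniform on an interval and the label is an independent fair coin. In $T$, the feature is $a_y\in\{a_0,a_1\}$, and $\Pr[y=1\mid T]=\nu\in\{1/2-2\alpha,\ 1/2+2\alpha\}$. Members of $\mathcal H$ select $a_1$, reject $a_0$, and select an initial segment of the interval.

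For either value of $\nu$, this class contains a Bayes classifier with zero disparity. A defensible $h$ must therefore satisfy $|U(h)|\le\alpha$. Its accuracy also forces
$$h(a_1,T)-h(a_0,T)\ge1-8\varepsilon>1/2.$$
Its disparities under the two values of $\nu$ then differ by more than $2\alpha$, so no classifier is defensible under both.

A successful learner therefore distinguishes the two distributions with probability $2/3$. Their KL divergence is $O(\alpha^2)$, so Pinsker's inequality gives $n=\Omega(1/\alpha^2)$. ∎
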